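\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\osc}{osc}
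\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\supp}{supp}

\title{Near-Sharp Sample Complexity Bounds for Estimating\\ the Wasserstein Distance under Invariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 1-Wasserstein distance between two $G$-invariant distributions on a compact manifold $\calM$ can be estimated from $n$ samples with error $(\vol(\calM/G)/n)^{1/d}$, where $d=\dim(\calM/G)\ge3$. We prove that this bound of Tahmasebi and Jegelka is minimax optimal up to a power of $\log\log n$, including its dependence on the group. The result is new even without invariances. There, the best known lower bound was the $(n\log n)^{-1/d}$ of Niles-Weed and Rigollet. We show that this rate is unattainable, and that no estimator improves on $n^{-1/d}$ by any power of $\log n$. We prove the corresponding result for smooth densities, even when one of the two distributions is known to be uniform. The proof embeds a hierarchy of minimum-cut problems into a Euclidean transport problem.
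\end{abstract}

\section{Introduction}

The 1-Wasserstein distance $W_1$ is a standard tool for comparing distributions, for instance when training or evaluating generative models \citep{arjovsky,chewi}. The distributions are usually known only through samples. In dimension $d\ge3$, the distance between two empirical measures can miss the true distance by order $n^{-1/d}$ \citep{dudley}.

Symmetry reduces this error. Let a Lie group $G$ act isometrically on a compact manifold $\calM$, and let $d=\dim(\calM/G)\ge3$. The main theorem of \citet{tj} gives, for invariant measures $\mu,\nu$, an estimator $\hat W$ with
\begin{equation}\label{eq:tj}
\E\big|\hat W-W_1(\mu,\nu)\big|\lesssim\Big(\frac{\vol(\calM/G)}{n}\Big)^{1/d}.
\end{equation}

This estimator first learns both measures, and one may hope to do better by aiming directly at the number $W_1(\mu,\nu)$. For the total variation distance on a large alphabet, the best estimator with $n$ samples performs like the plug-in estimator with $n\log n$ samples \citep{vv,jhw}. The best known lower bound for $W_1$, namely $(n\log n)^{-1/d}$, leaves room for exactly the same gain. It is due to \citet{nwr}, who pose closing the gap as an open problem. A gain of $\log n$ would eventually exceed the gain from any fixed finite group.

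We show that there is no such gain: \eqref{eq:tj} cannot be improved by more than a power of $\log\log n$. This determines the exponent of $\log n$ in the minimax rate, which is zero. We do not determine whether a power of $\log\log n$ can be gained. Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering
\caption{Bounds for estimating $W_1(\mu,\nu)$ when $d\ge3$. Each lower bound is shown as a multiple of the upper bound. The earlier lower bounds do not track the group.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Measures & Upper bound & Earlier lower bound & This paper\\
\midrule
Arbitrary (Theorem~\ref{thm:main}) & $(\vol(\calM/G)/n)^{1/d}$ & $(\log n)^{-1/d}$ & $(\log\log n)^{-C}$\\
$s$-smooth (Theorem~\ref{thm:smooth}) & $n^{-(s+1)/(2s+d)}$ & $\log\log n/\log n$ & $(\log\log n)^{-C}$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{itemize}
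\item We make \eqref{eq:tj} two-sided up to a power of $\log\log n$, with constants that depend only on $d$ (Theorem~\ref{thm:main}).
\item We prove the analogous result for Sobolev densities, where the lower bound already holds for the distance to the uniform distribution (Theorem~\ref{thm:smooth}).
\item We obtain the same lower bounds on $[0,1]^d$ without invariances (Corollary~\ref{cor:cube}). They improve those of \citet{nwr} and \citet{liang}.
\end{itemize}

\section{Related Work}

Rates for estimating a measure in Wasserstein distance are well understood. See \citet{dudley}, \citet{blg} and \citet{wb} for the empirical measure, \citet{sp} for minimax lower bounds, and \citet{nwb} for smooth densities. Under invariances, \citet{birrell} study symmetrized divergences, and \citet{chen} bound their sample complexity by covering numbers, for finite groups and, in a later version, for infinite ones. \citet{tj} treat compact manifolds by spectral methods. These sample complexity results under invariances are upper bounds.

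Lower bounds for estimating the distance itself are harder to obtain. \citet[Theorem~11]{nwr} prove the bound $(n\log n)^{-1/d}$ by a reduction from total variation. Their theorem covers $W_p$ for $d>2p$, on metric spaces with covering numbers of order $R^{-d}$. Ours is specific to $W_1$ and uses the locally Euclidean geometry. \citet{liang} treats H\"older densities and loses a factor $\log\log n/\log n$. Later work extends the lower bounds to smooth costs \citep{mnw} and to separated measures \citep{kw}, still with $n\log n$ in place of $n$.

We borrow several tools. Testing between priors with matching moments goes back to \citet{lns}; see also \citet{tsybakov}. Lemma~\ref{lem:mom} is the dual polynomial for OR of \citet{spalek}, in the form used by \citet{bt}. Pairs of laws with equal low-order marginals are studied by \citet{bivw}, and nesting such pairs is the idea behind dual block composition \citep{sherstov}. The linear programs we use are the closure problems of \citet{picard}, which are equivalent to minimum-cut problems. Gluing cells along affine boundary values is standard in homogenization \citep{dmm}. The new ingredients are a hard closure problem (Lemma~\ref{lem:hard}), its realization by a transport problem (Lemma~\ref{lem:circuit}), and the recursion over scales (Lemma~\ref{lem:step}).

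\section{Preliminaries}

Let $\calM$ be a compact connected Riemannian manifold without boundary, with uniform probability measure $dx$. Let $G$ act on it by isometries. Passing to the closure of $G$ in the isometry group does not change the set $\calP^G$ of invariant probability measures, so we take $G$ compact. The quotient $\calX=\calM/G$ is metrized by the distance between orbits. Its principal part $\calX_0$ is an open dense Riemannian manifold. We write $d$ for its dimension and $V=\vol(\calM/G)$ for its volume, and we assume $d\ge3$ throughout.

For a signed measure $\theta$ of total mass zero on a metric space, put
\[
\|\theta\|_*=\sup\Big\{\int f\,d\theta: f\text{ is 1-Lipschitz}\Big\},\qquad\text{so that}\qquad W_1(\mu,\nu)=\|\mu-\nu\|_*.
\]
We observe $n$ independent samples from each unknown measure. For a class $\calP$, the minimax risks of estimating the measure and the distance are
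\[
\calR_n^{\rm meas}(\calP)=\inf_{\tilde\mu}\sup_{\mu\in\calP}\E\,W_1(\tilde\mu,\mu),\qquad
\calR_n^{\rm dist}(\calP)=\inf_{\hat W}\sup_{\mu,\nu\in\calP}\E\big|\hat W-W_1(\mu,\nu)\big|.
\]

To state bounds that are uniform in $G$, we need the scale below which the quotient looks $d$-dimensional. Let $B_R\subset\R^d$ be the open ball of radius $R$ about the origin, and let $\omega_d$ be the volume of $B_1$.

\begin{definition}
A number $0<\rho\le V^{1/d}$ is a \emph{regular scale} if the following hold for all $0<R\le\rho$.
\begin{itemize}
\item[(R1)] $\calX$ is covered by at most $4^dV/(\omega_dR^d)$ balls of radius $R$.
\item[(R2)] There are at least $V/(16^d\omega_dR^d)$ maps $B_R\to\calX$ that change distances by factors in $[1-R/\rho,1+R/\rho]$ and whose images are at least $4R$ apart.
\end{itemize}
\end{definition}

Every quotient has a regular scale (Lemma~\ref{lem:quot}).

\section{Main Results}

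We first treat arbitrary invariant measures and then smooth densities. Complete proofs are in the appendices.

\subsection{1-Wasserstein Distance}

\begin{theorem}[Minimax rate for the 1-Wasserstein distance under invariances]\label{thm:main}
For each $d\ge3$ there are positive constants $c,C,n_d$, depending only on $d$, with the following property. If $\calM/G$ has dimension $d$, volume $V$ and a regular scale $\rho$, then for all $n\ge\max\{n_d,(V/\rho^d)^9\}$,
\begin{equation}\label{eq:main}
\frac{1}{(\log\log n)^{C}}\Big(\frac Vn\Big)^{1/d}\le\calR_n^{\rm dist}(\calP^G)\le C\Big(\frac Vn\Big)^{1/d}.
\end{equation}
Moreover, $c(V/n)^{1/d}\le\calR_n^{\rm meas}(\calP^G)\le C(V/n)^{1/d}$. Both upper bounds are attained by averaging the empirical measures over $G$.
\end{theorem}

The main assertion is the lower bound in \eqref{eq:main}. The other three bounds follow from standard arguments on the quotient. Together they show that estimating the distance is as hard as estimating the measures, up to a power of $\log\log n$.

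\begin{example}
Let $G=(\Z/k\Z)^d$ act on $\R^d/\Z^d$ by translations through multiples of $1/k$. The quotient is a rescaled copy of the torus, so $V/\rho^d$ can be taken independent of $k$. Thus the minimax risk is $(n|G|)^{-1/d}$ up to a power of $\log\log n$, for all $k$ simultaneously, once $n$ exceeds a constant depending on $d$.
\end{example}

\begin{remark}
Some condition linking $n$ to the group is necessary. Let $\Z/k\Z$ translate only the first coordinate of $\R^3/\Z^3$. Then $V=1/k$, but $\calP^G$ contains every measure invariant under all translations of that coordinate. For fixed $n$, the risks therefore stay bounded away from zero as $k\to\infty$. So \eqref{eq:tj} cannot hold for all $n$ and $G$ with a constant depending only on $\calM$.
\end{remark}

\noindent\textbf{Proof sketch for Theorem~\ref{thm:main}.}
A region of diameter about $n^{-1/d}$ receives a bounded number of samples on average. Two priors with $S$ matching moments hide one bit in such a region, up to total variation $e^{-S}$. With about $n$ independent regions, one needs $S$ to be roughly $\log n$. The separation between the priors shrinks as a power of $S$, which causes a logarithmic loss.

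We start with a much smaller $S$ and increase it in stages. First, we construct a minimum-cut problem and two laws for its input bits. The laws agree on every $D$ bits, yet their optimal values differ by a constant independent of $D$. The problem has size $\exp(O(D^2\log D))$.

Second, we make the transport problem solve this cut problem. Known masses force a near-optimal Lipschitz function to follow a checkerboard pattern on certain connected subsets of a lattice. One additive constant remains free on each subset. These constants are the variables of the cut problem, and the Lipschitz condition supplies its constraints. In dimension $d\ge3$ there is room to create any pattern of contacts between the subsets.

Third, the resulting structure again carries one hidden bit, so it can serve as an input at a larger scale. Taking $D=S^{1/3}$ improves the total variation from $e^{-S}$ to $e^{-S^{4/3}/2}$ and costs only a constant factor in separation. After $r=O(\log\log\log n)$ stages the total variation is below $n^{-2}$. The total loss is $C^r=(\log\log n)^{O(1)}$.

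\subsection{1-Wasserstein Distance for Smooth Densities}

For $s\ge0$, let $\calP^G_s$ consist of the invariant probability measures with $\frac12\le d\mu/dx\le\frac32$ and $\|d\mu/dx\|_{\mathcal H^s(\calM)}\le2$. Here $\|u\|_{\mathcal H^s(\calM)}=\|(1-\Delta_{\calM})^{s/2}u\|_{L^2(dx)}$.

\begin{theorem}[Minimax rate for smooth densities under invariances]\label{thm:smooth}
There is $C=C(d,s)$ such that, for all sufficiently large $n$,
\[
(\log\log n)^{-C}\,n^{-\frac{s+1}{2s+d}}\le\calR_n^{\rm dist}(\calP_s^G)\lesssim n^{-\frac{s+1}{2s+d}}.
\]
The lower bound holds even if $\nu=dx$ is known. The threshold for $n$ and the constant in the upper bound may depend on $\calM$, $G$ and $s$.
\end{theorem}

The upper rate is that of \citet[Theorem~2]{tj}. The proof of the lower bound also applies in the classical Euclidean setting.

\begin{corollary}\label{cor:cube}
Let $d\ge3$ and $s\ge0$, and let $\nu$ be uniform on $[0,1]^d$. For large $n$, every estimator based on $n$ samples from $\mu$ satisfies
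\[
\sup_\mu\E\big|\hat W-W_1(\mu,\nu)\big|\ge(\log\log n)^{-C(d,s)}\,n^{-\frac{s+1}{2s+d}},
\]
where $\mu$ ranges over densities with values in $[\frac12,\frac32]$ and H\"older $C^s$ norm at most $2$. In particular, no estimator of $W_1$ on $[0,1]^d$ has worst-case risk $O(n^{-1/d}(\log n)^{-\epsilon})$ for any $\epsilon>0$.
\end{corollary}

\noindent\textbf{Proof sketch for Theorem~\ref{thm:smooth}.}
The known masses used at each stage are light enough to be smoothed at negligible cost. The whole construction is then a smooth perturbation of the uniform density. We place it at scale $h=n^{-1/(2s+d)}$ with amplitude close to $h^s$, which separates the two values of $W_1$ by nearly $h^{s+1}$.

\section{Conclusion}

The dimension and volume of the quotient determine the minimax risk of estimating $W_1$ under invariances, up to a power of $\log\log n$. In contrast to total variation, direct estimation of the distance gains no power of $\log n$. It remains open whether the risk is of order exactly $n^{-1/d}$, and whether our lower bound extends to $W_p$ for $p>1$.

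\appendix

\section{Preliminaries for Proofs}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. We write $|\theta|$ for the total variation norm of a signed measure, and we identify a function $g$ on $\R^d$ with the measure $g\,dy$. A 1-Lipschitz function on a subset of a metric space extends to the whole space. Hence $\|\theta\|_*$ depends only on the metric on $\supp\theta$.

Fix a smooth probability density $\varphi$ supported in $B_1$, and put $\varphi_t=t^{-d}\varphi(\cdot/t)$. Then $\|\theta*\varphi_t-\theta\|_*\le t|\theta|$.

\begin{lemma}\label{lem:quot}
The risks $\calR_n^{\rm meas}(\calP^G)$ and $\calR_n^{\rm dist}(\calP^G)$ equal the corresponding risks over all probability measures on $\calX$. Moreover, $\calX$ has a regular scale.
\end{lemma}

\begin{proof}
The projection $\pr:\calM\to\calX$ maps $\calP^G$ bijectively onto the probability measures on $\calX$. Averaging a 1-Lipschitz function over $G$ keeps it 1-Lipschitz and preserves its integrals against invariant measures. The invariant 1-Lipschitz functions are exactly the lifts of 1-Lipschitz functions on $\calX$. So the bijection preserves $W_1$, and averaging an estimate over $G$ does not increase its error. Given its orbit, a sample is uniform on that orbit for every $\mu\in\calP^G$. The projected samples are therefore sufficient, which proves the first claim.

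For the second claim we use two standard facts. The singular set $\calX\setminus\calX_0$ is closed and is a finite union of strata of dimension less than $d$ \citep[Chapter~IV]{bredon}. Also, $\calX$ is a compact Alexandrov space with curvature bounded below. By the Bishop--Gromov inequality, there is $c_\calX>0$ such that every ball of small radius $R/2$ has volume at least $c_\calX R^d$ \citep[Chapter~10]{bbi}.

Choose $t>0$ so that the $2t$-neighborhood of the singular set has volume at most $c_\calX V/\omega_d$. For small $R\le t$, take a maximal $R$-separated set. The balls of radius $R/2$ about its points are disjoint, so at most $V/(\omega_dR^d)$ of the points lie within $t$ of the singular set. The others lie in a fixed compact subset of $\calX_0$, so their balls have volume at least $\frac12\omega_d(R/2)^d$. Since $1+2^{d+1}\le4^d$, this gives (R1).

Next take a compact $Y\subset\calX_0$ of volume at least $V/2$. For small $R$, a maximal $7R$-separated subset of $Y$ has at least $V/(4\omega_d(7R)^d)$ points. The exponential maps at these points change distances on $B_R$ by factors $1+O(R^2)$, uniformly on $Y$. This gives (R2) once $\rho$ is small enough.
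\end{proof}

\begin{lemma}[\citealp{spalek,bt}]\label{lem:mom}
For integers $D\ge1$ and $k\ge6$, there are laws $\pi_0,\pi_1$ on $\{0,\dots,kD^2\}$ with the same moments up to order $D$ such that
\[
\pi_1(0)\ge1-4/k,\qquad\pi_0(1)\ge1-4/k,\qquad\pi_0(0)=0.
\]
\end{lemma}

\begin{proof}
On the $D+2$ nodes $\{0,1\}\cup\{kj^2:1\le j\le D\}$, put $\psi(z)=\prod_{z'\ne z}(z-z')^{-1}$. These weights annihilate polynomials of degree at most $D$. The weights at $0$ and $1$ have opposite signs, and $|\psi(1)|\ge|\psi(0)|=k^{-D}(D!)^{-2}$. Also,
\[
\sum_{j=1}^D\frac{|\psi(kj^2)|}{|\psi(0)|}=\sum_{j=1}^D\frac{2\,(D!)^2}{(kj^2-1)(D-j)!\,(D+j)!}\le\frac{2}{k-1}\sum_{j\ge1}\frac1{j^2}\le\frac4k.
\]
The positive and negative parts of $\psi$ have equal mass. Normalize them, and let $\pi_1$ be the one that charges $0$.
\end{proof}

A \emph{weak observation} of $\xi\in[0,1]$ is a Poisson process with intensity $(1+\xi u)\mathfrak m$. Here $\mathfrak m$ is a fixed finite measure, and $u$ is a fixed function with $|u|\le1$, $\int u\,d\mathfrak m=0$ and $\int u^2d\mathfrak m\le1$.

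\begin{lemma}\label{lem:poi}
If two priors on $[0,1]$ have the same moments up to order $S\ge1$, then the resulting laws of a weak observation are within $(S!)^{-1/2}$ in total variation.
\end{lemma}

\begin{proof}
The likelihood ratio with respect to $\xi=0$ is $\mathcal L_\xi=\prod_x(1+\xi u(x))$, where $x$ runs over the points of the process. Under $\xi=0$ we have $\E\mathcal L_\xi\mathcal L_{\xi'}=\exp(\xi\xi'\int u^2d\mathfrak m)$. Let $m_j\in[-1,1]$ be the difference between the $j$th moments of the priors. The squared $L^2$ distance between the two mixed likelihood ratios is
\[
\sum_{j>S}\frac{m_j^2}{j!}\Big(\int u^2d\mathfrak m\Big)^j\le\frac1{S!}.
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:erase}
Let $\Pi_0,\Pi_1$ be laws on $\{0,1\}^I$ that agree on every set of at most $D$ coordinates. Given $b\sim\Pi_a$, draw $N$ independent observations, the $j$th from $P_{j,b_{i(j)}}$, where $i(j)\in I$ is fixed. Suppose that $P_{j,0}$ and $P_{j,1}$ are within $\tau\le1/N$ in total variation for each $j$. Then the joint laws of the observations for $a=0,1$ are within $(N\tau)^D$.
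\end{lemma}

\begin{proof}
Write $P_{j,b}=(1-\tau)P_j+\tau P'_{j,b}$ with probability measures $P_j$ and $P'_{j,b}$. Condition on the set of observations drawn from the second component, which is independent of $b$. If it has at most $D$ elements, the two conditional laws coincide. It is larger with probability at most $(N\tau)^{D+1}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\subsection{A hard closure problem}

A \emph{closure problem} consists of a finite partially ordered set $P$, a nonempty set of inputs $I\subseteq P$, and weights $w\in\R^P$ with $\|w\|_1\le1$. Its value at $b\in[0,1]^I$ is
\[
F(b)=\max\Big\{\frac1{|I|}\sum_{i\in I}b_ix_i+\sum_{v\in P}w_vx_v:\ x\in[0,1]^P,\ x_v\le x_{v'}\text{ whenever }v\preceq v'\Big\}.
\]
Note that $0\le F(0)\le F(b)\le F(0)+1\le2$.

\begin{lemma}\label{lem:hard}
Let $D\ge1$ be an integer, $m=16D^2$ and $T=m^m$. There are a closure problem with $|I|=T^2$ and $|P|=3T^2$, and laws $\Pi_0,\Pi_1$ on $\{0,1\}^I$ that agree on every set of at most $D$ coordinates, such that the means $F_a=\E_{\Pi_a}F(b)$ satisfy
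\[
\gamma:=F_1-F_0\in[1/32,1],\qquad\E_{\Pi_a}|F(b)-F_a|\le T^{-1/2}.
\]
\end{lemma}

\begin{proof}
We first construct a problem with $T$ inputs. The grid $\{1,\dots,m\}^m$ has $T$ points and $T$ axis-parallel lines. The points $u$ are the inputs, each with weight $-1/(2T)$. For each line $\ell$, add elements $\ell^-,\ell^+$ with $\ell^-\prec u\prec\ell^+$ for all $u\in\ell$. Give $\ell^\pm$ the weight $\mp1/(8T)$. For Boolean $b$, optimizing over the line variables gives $F(b)=\frac12\avg_ub_u-\Psi(b)$, where
\[
\Psi(b)=\min_{x\in[0,1]^T}\Big\{\frac12\avg_u|x_u-b_u|+\frac18\avg_\ell\osc_\ell x\Big\},\qquad\osc_\ell x=\max_{u\in\ell}x_u-\min_{u\in\ell}x_u.
\]

Take $\pi_a$ from Lemma~\ref{lem:mom} with $k=16$. Draw independent sets $U_1,\dots,U_m\subseteq\{1,\dots,m\}$, each with size distributed as $\pi_a$ and uniform given its size. Put
\[
b_u=\#\{j:u_j\in U_j\}\bmod2.
\]
The probability that $U_j$ contains $i$ given elements is the mean of a polynomial of degree $i$ in $|U_j|$. By inclusion--exclusion, the intersection of $U_j$ with a fixed set of size at most $D$ has the same law for $a=0,1$. Any $D$ inputs depend on each $U_j$ only through such an intersection, so their joint law does not depend on $a$. In particular, neither does $\E\avg_ub_u$.

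For $a=1$, choose $x=b$. It is constant along every line in a direction $j$ with $U_j=\emptyset$. Hence $\E\Psi\le\frac18\cdot\frac14=\frac1{32}$.

For $a=0$, let $\mathcal J=\{j:|U_j|=1\}$. Fix any $x$, and put $\eta_u=|x_u-b_u|$ and $\bar\eta=\avg_u\eta_u$. A line $\ell$ in a direction $j\in\mathcal J$ has one point $u(\ell)$ whose $j$th coordinate lies in $U_j$. The value of $b$ there differs from its value at all other points of $\ell$. Therefore
\[
\osc_\ell x\ge1-\eta_{u(\ell)}-\frac2m\sum_{u\in\ell}\eta_u.
\]
For uniform $u$, the count $Z(u)=\#\{j\in\mathcal J:u_j\in U_j\}$ is binomial with mean at most $1$, so $\avg_uZ(u)^2\le2$. Summing over lines and using the Cauchy--Schwarz inequality gives
\[
\avg_\ell\osc_\ell x\ge\frac{|\mathcal J|}m-\avg_u\big(Z(u)\eta_u\big)-2\bar\eta\ge\frac{|\mathcal J|}m-\sqrt{2\bar\eta}-2\bar\eta\ge\frac{|\mathcal J|}m-\frac14-4\bar\eta.
\]
Thus $\Psi\ge\frac18(|\mathcal J|/m-\frac14)$ and $\E\Psi\ge\frac1{16}$. This proves $F_1-F_0\ge1/32$.

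Finally, take $T$ disjoint copies with independent inputs, and divide all weights by $T$. The new value is an average of $T$ independent variables, each confined to an interval of length one. It has the same mean and has variance at most $1/T$.
\end{proof}

\subsection{Realizing a closure problem by Lipschitz functions}

Let $\be=(1,0,\dots,0)$ and $Q_L=[-L/2,L/2]^d$, and put $\Delta_Lf=f(L\be/2)-f(-L\be/2)$. Write $y=(y_1,y_\perp)$. For $z\in\Z^d$, put $z'=z+3\be$ and define the \emph{tube}
\[
\Omega_z=\big\{y:\ z_1\le y_1\le z_1+3,\ \ |y_\perp-z_\perp|\le\tfrac14,\ \ |y-z|\ge\tfrac12,\ \ |y-z'|\ge\tfrac12\big\}.
\]

\begin{lemma}\label{lem:circuit}
Fix a closure problem and a number $\bar F\in[0,2]$, and let $q=|P|+2$. There are a signed measure $\sigma$ of mass zero on $Q_{16q}$ with $|\sigma|\le Cq^d$, a number $\kappa_\sigma$, and disjoint sets $\calS_i\subset\Z^d$ of size $q^{d-1}$ for $i\in I$, with the following properties. The tubes $\Omega_z$, $z\in\bigcup_i\calS_i$, lie in $Q_{16q}$ and are disjoint from one another and from $\supp\sigma$. For each $b\in[0,1]^I$, the functional
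\[
\Phi_b(f)=\int f\,d\sigma+\frac1{|I|q^{d-1}}\sum_{i\in I}\sum_{z\in\calS_i}b_i\big(f(z')-f(z)+1\big)
\]
satisfies:
\begin{itemize}
\item[(a)] For every 1-Lipschitz $f$ and every $u\in[0,1]$,
\[
\Phi_b(f)\le\kappa_\sigma+u\,\Delta_{16q}f+2|F(b)-\bar F-u|.
\]
\item[(b)] Let $x$ attain $F(b)$, and let $t\in[0,1/10]$. There is a 1-Lipschitz $f$ on $Q_{16q}$, equal to $t/2+ty_1/(16q)$ on the boundary, with $\Phi_b(f)=\kappa_\sigma+t(F(b)-\bar F)$. For $z\in\calS_i$, it satisfies $f(z')-f(z)+1=tx_i$ and
\begin{equation}\label{eq:tube}
f(y)=\tfrac12+tx_i\min\{1,(y_1-z_1-1)_+\}\qquad(y\in\Omega_z).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Layout.} Adjoin a least and a greatest element to $P$. Label the elements $1,\dots,q$, with $1$ least and $q$ greatest. Let $\chi(z)\in\{0,1\}$ be the parity of the coordinate sum of $z\in\Z^d$, and call $z$ even or odd accordingly. Put $\Sigma=\{0,\dots,2q\}\times\{-q,\dots,0\}^{d-2}$. For each $v$, let $\calC_v\subset\Z^d$ consist of
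\begin{itemize}
\item the plate $\{6v\}\times\Sigma$;
\item the wire $\{(j,2v,2,0,\dots,0):3\le j\le6q\}$;
\item the points $(6v,2v',1,0,\dots,0)$ for all $v'\succeq v$.
\end{itemize}
To $\calC_1$ add the plates $\{6v-3\}\times\Sigma$ and the points $(6v-3,2,1,0,\dots,0)$ for $1\le v\le q$, as well as the lead $\{j\be:-8q\le j\le3\}$. To $\calC_q$ add the lead $\{j\be:6q\le j\le8q\}$.

The sets $\calC_v$ are disjoint, each is connected in the lattice graph, and together they have at most $Cq^d$ points. The only lattice edges between different sets join the odd point $(6v,2v',1,0,\dots,0)\in\calC_v$ to the even point $(6v,2v',2,0,\dots,0)\in\calC_{v'}$. There is one such \emph{contact} for each pair $v\prec v'$.

Let $\calS_i$ be any $q^{d-1}$ odd points of $\{6i-3\}\times\Sigma$. For $z\in\calS_i$ we have $z\in\calC_1$, while $z'$ is an even point of $\calC_i$. Neither $z+\be$ nor $z+2\be$ belongs to any $\calC_v$. So $\Omega_z$ is at distance at least $3/4$ from every point of $\bigcup_v\calC_v$ other than $z,z'$. Distinct tubes are at least $1/2$ apart.

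Choose the even roots $o_1=-8q\be$, $o_q=8q\be$, and $o_v=6v\be$ for $v\in P$. Let $\mathcal A$ be the set of lattice edges $(z^+,z^-)$ with both ends in the same $\calC_v$, where $z^+$ is odd. Define
\[
\sigma=\sum_{v\in P}w_v(\delta_{o_v}-\delta_{o_1})-\bar F(\delta_{o_q}-\delta_{o_1})+20\sum_{\mathcal A}(\delta_{z^+}-\delta_{z^-}),\qquad\kappa_\sigma=20|\mathcal A|.
\]

\emph{Proof of (a).} Normalize $f(o_1)=0$, and put $f_v=f(o_v)$, so that $\Delta_{16q}f=f_q$. Let
\[
\calE=\sum_{\mathcal A}\big(1-f(z^+)+f(z^-)\big).
\]
Every summand is nonnegative. Following a simple path from the root gives $|f-\chi-f_v|\le\calE$ on $\calC_v$. The Lipschitz condition at a contact then gives
\[
-2\calE\le f_{v'}-f_v\le2+2\calE\qquad(v\prec v').
\]
Put $\bar f_v=\max_{v'\preceq v}f_{v'}$. This vector is monotone, with $f_v\le\bar f_v\le f_v+2\calE$ and $0\le\bar f_v\le\bar f_q\le2+4\calE$. By homogeneity, the objective of the closure problem at $\bar f$ is at most $\bar f_qF(b)$. For $z\in\calS_i$ we also have $f(z')-f(z)+1\le\bar f_i+2\calE$. Hence
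\[
\Phi_b(f)-uf_q\le\kappa_\sigma-20\calE+\big(F(b)-\bar F-u\big)\bar f_q+2\calE\big(1+\|w\|_1+\bar F+u\big).
\]
The last term is at most $10\calE$. Since $F(b)\le2$, the term before it is at most $2|F(b)-\bar F-u|+8\calE$. This proves (a).

\emph{Proof of (b).} Put $x_1=0$ and $x_q=1$. Define $f=\chi+tx_v$ on $\calC_v$, and define $f$ on the tubes and on $\partial Q_{16q}$ as in the statement. We check the Lipschitz condition for each type of pair.
\begin{itemize}
\item \emph{Two lattice points.} The difference is $1$ along an edge of $\mathcal A$, and $1+t(x_v-x_{v'})\in[0,1]$ along a contact. All other pairs have distance at least $\sqrt2$ and difference at most $1+t$.
\item \emph{Two tube points.} Within a tube, $f$ is $t$-Lipschitz. Between tubes, the difference is at most $t$ and the distance is at least $1/2$.
\item \emph{A point of $\Omega_z$ and a lattice point.} For $z$ and $z'$, the difference is at most $1/2$ and the distance is at least $1/2$. For the other points, the difference is at most $1/2+t$ and the distance is at least $3/4$.
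\item \emph{A boundary point and another point.} Two boundary points satisfy the condition. All values lie in $[0,1+t]$, so among the remaining pairs only those at distance less than $2$ matter. These consist of one of the last two points of a lead and a point of the face where that lead ends. On this face $f$ is constant and equals its value at the endpoint of the lead. The preceding point of the lead has difference $1$ and distance at least $1$.
\end{itemize}
Extend $f$ to a 1-Lipschitz function on the cube. It has $\calE=0$, and the stated identities follow by substitution.
\end{proof}

\subsection{Switches}

We now define the object that passes from one scale to the next. It is a random measure that acts on Lipschitz functions like a dipole, which is on or off according to a hidden bit.

\begin{definition}
Let $L,\lambda>0$ and $0<\alpha\le1/10$, and put $\Gamma=\lambda\alpha L$. A \emph{switch} with parameters $(L,\lambda,\alpha)$ and error $\varepsilon$ consists of a number $\kappa$ and two finitely supported laws, called states $a=0,1$, for a triple $(\theta,g,\eta)$. Here $\theta$ is a signed measure of mass zero on $Q_L$, $g$ is a smooth function of integral zero supported in $Q_{2L}$, and $\eta\ge0$. In state $a$ we require:
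\begin{itemize}
\item[(S1)] Every 1-Lipschitz $f$ satisfies $\int f\,d\theta\le\kappa+a\lambda\Delta_Lf+\eta$.
\item[(S2)] For each $t\in[0,\alpha]$, some 1-Lipschitz $f$ on $Q_L$ with boundary values $ty_1$ satisfies $\int f\,d\theta\ge\kappa+a\lambda tL-\eta$.
\item[(S3)] $\E_a\big[\eta+\|g-\theta\|_*\big]\le\varepsilon\Gamma$.
\end{itemize}
Conditions (S1) and (S2) must hold for every realization.
\end{definition}

Using (S1) in state $0$ and (S2) with $t=\alpha$ in state $1$, we obtain
\begin{equation}\label{eq:gap}
\E_1\|g\|_*-\E_0\|g\|_*\ge(1-2\varepsilon)\Gamma.
\end{equation}

\begin{lemma}\label{lem:base}
Let $S\ge1$ and $k\ge6$ be integers, and put $M=kS^2$. There is a switch with parameters $(48,1/M,1/480)$ and error $C/k$ in which $g=g^{(0)}+\xi g^{(1)}$. The variable $\xi\in[0,1]$ has the same first $S$ moments in both states. The functions $g^{(0)},g^{(1)}$ are fixed, have integral zero, and have $C^p$ norms at most $C(d,p)(kM)^{d+p}$ for all integers $p\ge0$. The support of $g^{(1)}$ lies in the interior of $Q_{48}$.
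\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:circuit} with $\bar F=0$ to the problem with a single element, which is an input of weight $-1+1/M$. Then $q=3$. In state $a$, let $\xi=1-Y/M$, where $Y\sim\pi_a$ is given by Lemma~\ref{lem:mom} with $D=S$. We have $F(\xi)=\mathbf 1\{Y=0\}/M$. Put
\[
\theta=\sigma+\xi\,\avg_z\big(\delta_{z'-\be/2}-\delta_{z+\be/2}\big),\qquad g=\theta*\varphi_{1/(kM)},\qquad\eta=2|F(\xi)-a/M|,
\]
where $z$ ranges over the single set $\calS_i$. For 1-Lipschitz $f$ we have $\int f\,d\theta\le\Phi_\xi(f)$, with equality for the functions in Lemma~\ref{lem:circuit}(b). So part (a) with $u=a/M$ gives (S1), and part (b) gives (S2), with $\kappa=\kappa_\sigma$. Finally, $\E_a\eta\le8/(kM)$, $\|g-\theta\|_*\le C/(kM)$ and $\Gamma=1/(10M)$. This gives (S3). The remaining claims follow from the formula for $g$.
\end{proof}

\begin{lemma}\label{lem:step}
Take a switch with parameters $(L,\lambda,\alpha)$ and error $\varepsilon$, where $L\ge1$ and $\lambda\le L^d$. Take the closure problem of Lemma~\ref{lem:hard} for some $D$, and put $q=3T^2+2$ and $K=q^{4d^2}$. There is a switch with
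\[
L'=16qKL,\qquad\alpha'=\frac\alpha{16q},\qquad\lambda'\le(L')^d,\qquad\frac{\Gamma'}{(L')^d}\ge c\,\frac\Gamma{L^d},\qquad\varepsilon'\le96\varepsilon+\frac C{\alpha\sqrt T}.
\]
In state $a$, its function $g'$ is generated as follows. Draw $b\sim\Pi_a$. In each of a fixed family of cubes of side $L$ in $Q_{L'}$, with disjoint interiors, place an independent copy of the given switch in state $b_i$, where $i\in I$ is determined by the cube. Sum their functions, and add a fixed function whose $C^p$ norm is at most $C(d,p)$ for each $p$.
\end{lemma}

\begin{proof}
\emph{Construction.} Apply Lemma~\ref{lem:circuit} with $\bar F=F_0$. Tile $\R^d$ by the cubes of the grid $K^{-1}\Z^d$. For each $z\in\calS_i$, consider the $\lfloor K/(4d)\rfloor^{d-1}$ rows of cubes parallel to $\be$ whose cross-sections lie in $z_\perp+[0,1/(4d)]^{d-1}$. In each row, keep the cubes contained in $\Omega_z$ and assign them the input $i$.

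The cubes kept in a row are consecutive. There are at most $3K$ of them, and they include the $K$ cubes with $1\le y_1-z_1\le2$. The cube just before the first one meets the ball of radius $1/2$ about $z$. So the center of the row's first face is within $1/2+\sqrt d/K$ of $z$. The same holds for its last face and $z'$. The total number of rows is
\[
\Lambda=|I|\,q^{d-1}\lfloor K/(4d)\rfloor^{d-1},\qquad cq^dK^{d-1}\le\Lambda\le q^dK^{d-1},
\]
and the number of cubes is $N\le3\Lambda K$.

Dilate everything by $H=KL$, so that the cubes have side $L$. Let $\sigma_H$ be the pushforward of $\sigma$. Draw $b\sim\Pi_a$. In each cube $Q$ with input $i$, place an independent translated copy $(\theta_Q,g_Q,\eta_Q)$ in state $b_i$. Define
\begin{gather*}
\theta'=\Lambda\lambda\sigma_H+\sum_Q\theta_Q,\qquad g'=\Lambda\lambda\,\sigma_H*\varphi_{Hq^{-2d}}+\sum_Qg_Q,\\
\eta'=\sum_Q\eta_Q+2\Lambda\lambda H\big(|F(b)-F_a|+\sqrt d/K\big),\qquad\kappa'=N\kappa+\Lambda\lambda H\kappa_\sigma,\qquad\lambda'=\gamma\Lambda\lambda.
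\end{gather*}
Then $g'$ is supported in $Q_{2L'}$, and $\Gamma'=\gamma\Lambda K\Gamma$. The bounds on $\lambda'$ and $\Gamma'$ follow from those on $\Lambda$ and $\gamma$. Since $Hq^{-2d}\ge1$, the fixed term of $g'$ has $C^p$ norm at most
\[
C(d,p)\,\Lambda\lambda q^d\,(Hq^{-2d})^{-d}\le C(d,p)\,q^{2d+2d^2}/K\le C(d,p).
\]

\emph{Proof of (S1).} Let $\tilde f$ be 1-Lipschitz, and put $f(y)=\tilde f(Hy)/H$. Apply (S1) in every cube. Along a row, the differences of $\tilde f$ between face centers telescope. Their sum is at most $H(f(z')-f(z)+1+2\sqrt d/K)$. Hence
\[
\int\tilde f\,d\theta'\le N\kappa+\Lambda\lambda H\big(\Phi_b(f)+2\sqrt d/K\big)+\sum_Q\eta_Q.
\]
Lemma~\ref{lem:circuit}(a) with $u=\gamma a$ bounds this by $\kappa'+a\lambda'\Delta_{L'}\tilde f+\eta'$.

\emph{Proof of (S2).} Let $t'\in[0,\alpha']$ and $t=16qt'\le\alpha$. Take $f$ from Lemma~\ref{lem:circuit}(b), and put $\tilde f(y)=H(f(y/H)-t/2)$. Its boundary values are $t'y_1$. By \eqref{eq:tube}, $\tilde f$ is affine on each cube $Q$. Its gradient is $tx_i\be$ on the $K$ cubes of a row that come from $1\le y_1-z_1\le2$, and zero on the others.

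On each $Q$, replace $\tilde f$ by the function that (S2) provides for this slope, plus the constant that matches the values on $\partial Q$. Each replacement preserves the Lipschitz condition, because a segment leaving $Q$ crosses $\partial Q$. The values on $\supp\sigma_H$ and on $\partial Q_{L'}$ do not change. Since each $\theta_Q$ has mass zero, the modified function satisfies
\[
\int\tilde f\,d\theta'\ge N\kappa+\Lambda\lambda H\Phi_b(f)-\sum_Q\eta_Q=\kappa'+\Lambda\lambda Ht\big(F(b)-F_0\big)-\sum_Q\eta_Q\ge\kappa'+a\lambda't'L'-\eta'.
\]

\emph{Proof of (S3).} The cubes contribute at most $3\Lambda K\varepsilon\Gamma\le96\varepsilon\Gamma'$ to $\E_a[\eta'+\|g'-\theta'\|_*]$. The other terms contribute at most
\[
\Lambda\lambda H\big(2T^{-1/2}+2\sqrt d/K+Cq^{-d}\big).
\]
Since $\Lambda\lambda H=\Gamma'/(\gamma\alpha)$, this is at most $C\Gamma'/(\alpha\sqrt T)$.
\end{proof}

\subsection{Iterating over scales}

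\begin{proposition}\label{prop:block}
For each $n\ge n_d$ there are a radius $L$ with $\log n\le L\le\exp((\log n)^{3/4})$, smooth functions $g_0,\dots,g_N$ of integral zero with compact support in $B_L$, and two finitely supported priors for $\xi\in[0,1]^N$, with the following properties. Write $g_\xi=g_0+\sum_{i=1}^N\xi_ig_i$.
\begin{itemize}
\item[(i)] We have $|g_i|\le1/4$ for all $i\ge0$. For $i\ge1$, the supports are disjoint and $\int g_i^2\le1/4$. Also, $\|g_\xi\|_{C^p}\le(\log\log n)^{C(d,p)}$ for each $p$.
\item[(ii)] $\E_1\|g_\xi\|_*-\E_0\|g_\xi\|_*\ge L^d(\log\log n)^{-C}$.
\item[(iii)] For any conditionally independent weak observations of $\xi_1,\dots,\xi_N$, one for each coordinate, the joint laws under the two priors are within $n^{-2}$ in total variation.
\end{itemize}
\end{proposition}

\begin{proof}
Let $r$ be the least positive integer with $r(5/4)^{r+1}\ge\frac13\log(2\log n)$, and put
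\[
D_j=\big\lceil\exp\big(r(5/4)^j\big)\big\rceil\qquad(1\le j\le r+1).
\]
Then $r\to\infty$ as $n\to\infty$, and $\frac13D_j^{5/4}\le D_{j+1}\le2D_j^{5/4}$. The choice of $r$ gives
\begin{equation}\label{eq:r}
D_{r+1}^3\ge2\log n,\qquad D_r\le(\log n)^{1/3+o(1)},\qquad(5/4)^r\le\log\log n.
\end{equation}
In particular, any factor $C^r$ is bounded by a power of $\log\log n$.

At level $0$, use Lemma~\ref{lem:base} with $S=D_1^3$ and $k=200^r$, so that $kM\le C^r$. For $j=1,\dots,r$, obtain level $j$ from level $j-1$ by Lemma~\ref{lem:step} with $D=D_j$. We mark the quantities at level $j$ by a subscript. We have $T_j\ge\exp(16D_j^2)$ and
\[
\log L_j\le C\sum_{i\le j}D_i^2\log D_i\le CD_j^2\log D_j.
\]
For large $r$, it follows that
\begin{equation}\label{eq:sizes}
\log L_{j-1}\le D_j^2,\qquad d\log L_j\le D_j^3/2\qquad(1\le j\le r).
\end{equation}
Set $L=dL_r$, so that $Q_{2L_r}\subset B_L$. The stated bounds on $L$ follow from \eqref{eq:r} and $16D_r^2\le\log L\le CD_r^2\log D_r$.

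\emph{Separation.} The product $\alpha_jL_j$ starts at $1/10$ and increases with $j$. By \eqref{eq:sizes},
\[
\alpha_{j-1}^{-1}T_j^{-1/2}\le10\exp(-7D_j^2)\le200^{-r}.
\]
Thus $\varepsilon_0\le C\,200^{-r}$ and $\varepsilon_j\le96\varepsilon_{j-1}+C\,200^{-r}$, which gives $\varepsilon_r\le1/4$ for large $r$. Also, $\Gamma_r/L_r^d\ge c^r\Gamma_0/48^d\ge C^{-r}$. By \eqref{eq:gap}, the function $g$ at level $r$ satisfies $\E_1\|g\|_*-\E_0\|g\|_*\ge C^{-r}L^d$.

\emph{Regularity.} Expanding the recursion gives $g=g_0+\sum_i\xi_ig_i$, with one term $\xi_ig_i$ for each copy of level $0$. The functions $g_i$, $i\ge0$, do not depend on the state. Copies of one level occupy congruent cubes with disjoint interiors, so the doubled cubes have bounded overlap. Hence $g$ and all the $g_i$ have $C^p$ norm at most $C(d,p)(r+(kM)^{d+p})$. For $i\ge1$, the support of $g_i$ lies in the interior of its own cube of side $48$. Dividing all the functions by a suitable $C^r$ gives (i) and (ii).

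\emph{Indistinguishability.} Let $\tau_j$ be the supremum, over all choices of weak observations of the variables in one copy of level $j$, of the total variation between its two states. We claim that $\tau_j\le\exp(-D_{j+1}^3)$. For $j=0$ this follows from Lemma~\ref{lem:poi}, because $(S!)^{-1/2}\le e^{-S}$ for large $S$. A copy of level $j$ contains at most $L_j^d$ copies of level $j-1$. Lemma~\ref{lem:erase}, the induction hypothesis and \eqref{eq:sizes} give
\[
\tau_j\le\big(L_j^d\,e^{-D_j^3}\big)^{D_j}\le\exp(-D_j^4/2)\le\exp(-D_{j+1}^3).
\]
The last step uses $D_{j+1}^3\le8D_j^{15/4}$ and that $r$ is large. By \eqref{eq:r}, $\tau_r\le n^{-2}$.
\end{proof}

\subsection{From the construction to a minimax bound}

\begin{proposition}\label{prop:transfer}
Let $n\ge n_d$, and take $L$ and $g_\xi$ from Proposition~\ref{prop:block}. Let $\nu$ be a probability measure on a compact metric space $\calX$. Let $h,\beta>0$ and $\zeta\in(0,1]$ satisfy $n\beta\zeta^2\le1$, and let $L^4\le J\le n$. Suppose that $\phi_1,\dots,\phi_J:B_L\to\calX$ have images at least $4hL$ apart and satisfy
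\[
\big|\dist(\phi_j(y),\phi_j(\tilde y))-h|y-\tilde y|\big|\le L^{-2}h|y-\tilde y|,\qquad\nu\ge\beta\sum_j(\phi_j)_\#dy.
\]
Then, for $\boldsymbol\xi=(\xi^1,\dots,\xi^J)$, the measures
\[
\mu_{\boldsymbol\xi}=\nu+\zeta\beta\sum_j(\phi_j)_\#(g_{\xi^j}\,dy)
\]
are probability measures between $\nu/2$ and $3\nu/2$. Every estimator based on $n$ samples from $\mu_{\boldsymbol\xi}$, possibly randomized, satisfies
\[
\sup_{\boldsymbol\xi}\E\big|\hat W-W_1(\mu_{\boldsymbol\xi},\nu)\big|\ge\zeta h\,\beta JL^d\,(\log\log n)^{-C}.
\]
\end{proposition}

\begin{proof}
The first claim holds because $\int g_\xi=0$ and $|g_\xi|\le1/2$. Under hypothesis $a\in\{0,1\}$, draw $\xi^1,\dots,\xi^J$ independently from prior $a$.

\emph{The distances are separated.} A 1-Lipschitz function on $\phi_j(B_L)$ that vanishes at $\phi_j(0)$ is bounded by $2hL$. Any such functions, one for each $j$, therefore combine into a 1-Lipschitz function on the union of the images. Each block has mass zero, so
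\[
W_1(\mu_{\boldsymbol\xi},\nu)=\zeta\beta\sum_j\|(\phi_j)_\#g_{\xi^j}\|_*.
\]
The $j$th norm is within a factor $1\pm L^{-2}$ of $h\|g_{\xi^j}\|_*$, and $\|g_\xi\|_*\le CL^{d+1}$. Put $m_a=\E_a\|g_\xi\|_*$. By independence and $J\ge L^4$,
\begin{equation}\label{eq:conc}
\E_a\Big|\frac{W_1(\mu_{\boldsymbol\xi},\nu)}{\zeta\beta hJ}-m_a\Big|\le CL^{d+1}\big(L^{-2}+J^{-1/2}\big)\le CL^{d-1}.
\end{equation}

\emph{The samples are indistinguishable.} Consider a Poisson process with intensity $2n\mu_{\boldsymbol\xi}$. Given $\boldsymbol\xi$, its restrictions to the disjoint sets $\phi_j(\supp g_i)$, $i\ge1$, and to their complement are independent. The law of the last restriction does not depend on $\boldsymbol\xi$.

Let $\nu_0=\nu+\zeta\beta\sum_j(\phi_j)_\#g_0$, so that $\nu_0\ge\frac34\beta\sum_j(\phi_j)_\#dy$. On $\phi_j(\supp g_i)$ the intensity is $(1+\xi_i^ju)\,2n\nu_0$, where $u$ is the density of $\zeta\beta(\phi_j)_\#g_i$ with respect to $\nu_0$. We have $\int u\,d\nu_0=0$ and $|u|\le\frac43\zeta|g_i\circ\phi_j^{-1}|\le1$. Moreover,
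\[
2n\int u^2d\nu_0\le\frac83\,n\beta\zeta^2\int g_i^2\le1.
\]
So this restriction is a weak observation of $\xi_i^j$. By Proposition~\ref{prop:block}(iii), the two laws of the process are within $Jn^{-2}\le1/n$. With probability at least $1-2/n$ the process has at least $n$ points, and then $n$ independent samples can be extracted from it. The two laws of the $n$ samples are thus within $5/n$ in total variation.

\emph{Conclusion.} Consider the test that selects the value $m_a$ closer to $\hat W/(\zeta\beta hJ)$. Its two error probabilities sum to at least $1-5/n$. Hence, for some $a$,
\[
\E_a\Big|\frac{\hat W}{\zeta\beta hJ}-m_a\Big|\ge\frac{m_1-m_0}4\Big(1-\frac5n\Big).
\]
Now $m_1-m_0\ge L^d(\log\log n)^{-C}$ and $L\ge\log n$. So the right side of \eqref{eq:conc} is $o(m_1-m_0)$, and the triangle inequality completes the proof.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
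By Lemma~\ref{lem:quot}, we may work on $\calX$. Put $A=V/\rho^d$, so that $1\le A\le n^{1/9}$ and
\begin{equation}\label{eq:small}
\rho\,n^{-1/3}\le(V/n)^{1/d}\le\rho\,n^{-8/(9d)}.
\end{equation}

\emph{Lower bound for the distance.} Take $L$ from Proposition~\ref{prop:block}, and set
\[
J=\Big\lceil\frac n{\omega_dL^d}\Big\rceil,\qquad\beta=\frac1{J\omega_dL^d},\qquad h=\frac{(\beta V)^{1/d}}{16},\qquad\zeta=1.
\]
Since $L=n^{o(1)}$, for $n\ge n_d$ we have $L^4\le J\le n$ and $1/(2n)\le\beta\le1/n$. By \eqref{eq:small}, $R=hL$ satisfies $R/\rho\le L^{-2}$. Also, $V/(16^d\omega_dR^d)=J$. So (R2) provides $J$ maps on $B_R$, and we compose them with $y\mapsto hy$ to obtain $\phi_1,\dots,\phi_J$.

Let $\nu=\beta\sum_j(\phi_j)_\#dy$, which is a probability measure. As $\nu$ is fixed, samples from it only randomize the estimator. Proposition~\ref{prop:transfer} bounds the risk below by $h\,\omega_d^{-1}(\log\log n)^{-C}$. Since $h\ge\frac1{16}(V/2n)^{1/d}$, increasing $C$ gives the lower bound in \eqref{eq:main}.

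\emph{Upper bounds.} Let $\mathcal N(R)$ be the covering number of $\calX$ by balls of radius $R$. By \citet[Theorem~1.1]{blg}, the empirical measure $\hat\mu$ satisfies
\[
\E W_1(\hat\mu,\mu)\le C\Big(t+n^{-1/2}\int_{[t,\diam\calX]}\sqrt{\mathcal N(R)}\,dR\Big)\qquad(t>0).
\]
Take $t=(V/n)^{1/d}\le\rho$. By (R1) and $d\ge3$, the range $R\le\rho$ contributes at most $C\sqrt{V/n}\;t^{1-d/2}=Ct$. Since $\calX$ is connected, $\diam\calX\le2\rho\,\mathcal N(\rho)$. The range $R>\rho$ therefore contributes at most $C\rho A^{3/2}n^{-1/2}\le C\rho n^{-1/3}\le Ct$, by \eqref{eq:small}. The invariant lift of $\hat\mu$ is the empirical measure on $\calM$ averaged over $G$. The bound for the distance follows from the triangle inequality.

\emph{Lower bound for the measure.} Choose $R$ with $V/(16^d\omega_dR^d)=4n$. By \eqref{eq:small}, $R\le\rho$ for $n\ge n_d$, so (R2) gives $4n$ points at least $4R$ apart. Group them into $2n$ pairs. Select one point of each pair by a fair coin, and let $\mu$ be uniform on the selected points.

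Given the samples, at least $n$ coins remain independent and fair. Two independent draws from the posterior thus differ in at least $n/2$ pairs on average. Their expected $W_1$ distance is at least $4R\cdot(n/2)/(2n)=R$. By the triangle inequality, every estimator has Bayes risk at least $R/2\ge c(V/n)^{1/d}$.
\end{proof}

\section{Proof of Theorem \ref{thm:smooth} and Corollary \ref{cor:cube}}

Here the constants implied by $\lesssim$ and $\asymp$ may depend on $\calM$, $G$ and $s$. For large $n$, one extra power of $\log\log n$ absorbs them.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Put $h=n^{-1/(2s+d)}$.

\emph{Lower bound.} The measure $\nu=\pr_\#dx$ has a smooth positive density on $\calX_0$. Fix a small closed ball $Y\subset\calX_0$, and take $L$ from Proposition~\ref{prop:block}. Let $x_1,\dots,x_J$ be a maximal $7hL$-separated subset of $Y$. Then $J\asymp(hL)^{-d}$, so $L^4\le J\le n$ for large $n$. Put $\phi_j(y)=\exp_{x_j}(hy)$. The images are at least $4hL$ apart, and the relative distortion is $O((hL)^2)\le L^{-2}$.

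Let $v_j$ be the density of $\nu$ in normal coordinates at $x_j$. On a fixed neighborhood of the origin, the $v_j$ are bounded below by some $c_0\in(0,1]$, and their derivatives of each order are uniformly bounded. Set
\[
\beta=c_0h^d,\qquad\zeta=h^s(\log\log n)^{-C_1},
\]
with $C_1$ chosen below. Then $n\beta\zeta^2\le1$, and all hypotheses of Proposition~\ref{prop:transfer} hold. Since $\beta JL^d\asymp1$, it gives the lower bound $h^{s+1}(\log\log n)^{-C_1-C}$.

It remains to check that the invariant lifts of the measures $\mu_{\boldsymbol\xi}$ belong to $\calP_s^G$. Their densities are $1+u\circ\pr$, where $u$ vanishes outside the charts and
\[
u(\exp_{x_j}y)=\zeta c_0\,g_{\xi^j}(y/h)/v_j(y).
\]
In particular, $|u|\le\zeta/2\le1/2$. With $p=\lfloor s\rfloor+1$, Proposition~\ref{prop:block}(i) gives $\|u\circ\pr\|_{C^p}\lesssim\zeta h^{-p}(\log\log n)^{C(d,p)}$. Interpolation between $L^2$ and $\mathcal H^p$ yields
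\[
\|u\circ\pr\|_{\mathcal H^s}\lesssim\zeta h^{-s}(\log\log n)^{C(d,p)}.
\]
For $C_1=C(d,p)+1$, this tends to zero, as required.

\emph{Upper bound.} We use the spectral estimator of \citet{tj}. Let $(\psi_l)_{l\ge1}$ be an orthonormal basis of the invariant mean-zero functions in $L^2(dx)$, consisting of Laplace eigenfunctions with eigenvalues $\lambda_l>0$. The number of $\lambda_l\le t$ is $O(t^{d/2})$ \citep{bh}. Define $\tilde\mu$ by keeping the constant term and the empirical coefficients with $\lambda_l\le h^{-2}$. Since $d\mu/dx\le3/2$, each coefficient has variance at most $3/(2n)$. A 1-Lipschitz function has Dirichlet energy at most one, so
\[
\E\|\tilde\mu-\mu\|_*^2\le\frac3{2n}\sum_{\lambda_l\le h^{-2}}\frac1{\lambda_l}+4h^{2s+2}\lesssim\frac{h^{2-d}}n+h^{2s+2}\lesssim h^{2s+2}.
\]
Define $\tilde\nu$ in the same way. The estimator $\hat W=\|\tilde\mu-\tilde\nu\|_*$ then has the claimed risk.
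\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
Repeat the lower bound with $\calX=[0,1]^d$, a closed ball $Y$ in its interior, $\phi_j(y)=x_j+hy$ and $c_0=1$. Interpolation between $C^0$ and $C^p$ shows that the $C^s$ norm of $u$ tends to zero. The last statement of the corollary follows from the case $s=0$.
\end{proof}

\end{document}
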